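# When is the Coulomb fluid exact? Random matrix models with rational weights and logarithmic confinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the exact density of states of an $N$-level log-gas, in a potential finite on the whole real line, solves the mean-field equation. This happens if and only if the Dyson index is $2$ and the weight is the reciprocal of a positive polynomial of degree $2N$. For every other unitary ensemble with a $C^1$ potential regular at infinity, the residual mean-field force changes sign at least $2N+1$ times, and this number is optimal. For logarithmic confinement, $V/\ln|x|\to\infty$ and $xV'=O(\ln|x|)$, the limiting unitary density solves the mean-field equation if and only if $e^V$ is the squared modulus of a canonical product of genus zero. Otherwise the force changes sign infinitely often. For the orthogonal ensemble and smooth positive densities on the projective line, Dyson's entropy-corrected free energy is a sharp bound at every $N\ge2$, attained only for Cauchy densities.

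## 1. Introduction

Dyson's Coulomb fluid [1] is the usual first approximation to the density of states of a random matrix. Consider $N$ levels with joint density

$$
P(x_1,\dots,x_N)\propto|\Delta(x)|^\beta\prod_i w(x_i),\qquad w=e^{-V},\qquad \Delta(x)=\prod_{i<j}(x_j-x_i).
\tag{1}
$$

Throughout, $\beta>0$ is the Dyson index, $V:\mathbb R\to\mathbb R$ is measurable, $\langle x\rangle=\sqrt{1+x^2}$, and $\int\langle x\rangle^{\beta(N-1)}w\,dx<\infty$. Let $\rho_N$ be the exact density of states, of total mass $N$, and put

$$
\Phi_N(x)=V(x)-\beta\int\ln\frac{|x-y|}{\langle y\rangle}\,\rho_N(y)\,dy .
\tag{2}
$$

The factor $\langle y\rangle$ only ensures convergence. The mean-field equation is $\Phi_N=\text{const}$. Since $\rho_N>0$ everywhere, it must satisfy this equation on the whole line in order to be the equilibrium density.

For strong confinement the equation holds asymptotically in the bulk [2]. For weak confinement it is known to be unreliable [3,4,5]. The levels may even crystallize [4], as they do in the $q$-Hermite model of Muttalib, Chen, Ismail and Nicopoulos [6]. Sedrakyan [7] studied that model through the truncated potentials

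$$
V(x)=\sum_{k=1}^{M}\ln\Big(1+\frac{x^2}{\mu_k^2}\Big),\qquad \mu_k=\frac{q^{k/2}+q^{-k/2}}2 .
\tag{3}
$$

For $\beta=2$ and $N=M$ he found by residues that

$$
\rho_N(x)=\frac1\pi\sum_{k=1}^N\frac{\mu_k}{x^2+\mu_k^2}.
\tag{4}
$$

Now the logarithmic potential of the $k$-th Lorentzian in (4) is $\ln|x-i\mu_k|$. Thus (4), including its crystalline peaks, solves the mean-field equation *exactly*, with no large parameter. This suggests the question of the present paper: which other potentials have this property?

We find that at finite $N$ the only freedom is to move the $N$ poles $i\mu_k$ in the upper half-plane (Theorem 1). For any other sufficiently regular unitary ensemble, $\Phi_N$ must oscillate (Theorem 2). The same alternative holds at $N=\infty$ for logarithmic confinement (Theorem 3). For $\beta=1$ we prove a sharp inequality for the entropy-corrected theory (Theorem 4).

The weights that appear are the Bernstein–Szegő weights [8]. That they give a sum of Lorentzians is classical, and what we add is the converse. For $N=1$, $\beta=2$ the converse is the known classification of solutions of the half-Laplacian Liouville equation [9]. We have not found it in the literature for any $N>1$. Weights $1/|E|^2$ with $E$ entire are also familiar as solutions of indeterminate moment problems [10]. Theorem 3 shows that, for logarithmic confinement, the mean-field equation singles them out.

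The paper is organized as follows. Section 2 expresses the mean-field force through a replica partition function. Sections 3 and 4 treat finite and infinite $N$, and Section 5 treats the orthogonal ensemble. A regularity argument and a completeness argument are given in two Appendices.

## 2. The mean-field force and the replica partition function

In this section $\beta=2$, $\int w=1$, and $z$ lies in the upper half-plane $\mathbb C_+$. We write $\mathcal Hg(x)=\mathrm{p.v.}\int g(y)(x-y)^{-1}dy$, and $H^p$ for the Hardy spaces of $\mathbb C_+$. Let $p_0,\dots,p_{N-1}$ be the orthonormal polynomials of $w$, so that $\rho_N=w\sum_{n<N}p_n^2$. Define

$$
r_n(z)=\int\frac{p_n(x)w(x)}{z-x}\,dx,\qquad D_N(z)=-r_0'(z)-\sum_{n<N}r_n(z)^2 .
$$

If $\Pi$ is the projection in $L^2(w)$ onto polynomials of degree less than $N$, then

$$
D_N(z)=\int\Big[(1-\Pi)\frac1{z-x}\Big]^2w\,dx .
\tag{5}
$$

### 2.1 The force

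The following identity is a form of the first loop equation [11].

**Lemma 1.** *If $w$ is locally absolutely continuous and $w'\in L^2$, then*

$$
D_N(z)=\int\frac{w(x)\Phi_N'(x)}{z-x}\,dx,\qquad \Phi_N'=V'-2\mathcal H\rho_N .
\tag{6}
$$

*Proof.* The weight is bounded, so $p_nw\in L^2$ and $r_n\in H^2$. Also $r_0'=\int w'(x)(z-x)^{-1}dx\in H^2$. Hence $D_N\in H^1+H^2$, and it is recovered from its boundary values by
$$
D_N(z)=-\frac1\pi\int\frac{\operatorname{Im}D_N(x)}{z-x}\,dx .
$$

The quotient $(p_n(z)-p_n(x))/(z-x)$ has degree less than $n$ in $x$, so it is orthogonal to $p_n$. Therefore
$$
\sum_{n<N}p_n(z)r_n(z)=\int\frac{\rho_N(x)}{z-x}\,dx .
$$
On the real axis this gives $\sum p_n\operatorname{Re}r_n=\mathcal H\rho_N$. Since $\operatorname{Im}r_n=-\pi p_nw$, we obtain
$$
\operatorname{Im}D_N=\pi w'+2\pi w\,\mathcal H\rho_N=-\pi w\Phi_N' .\qquad\square
$$

### 2.2 Wronskian representation

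Consider the recurrence
$$
zp_n=a_{n+1}p_{n+1}+b_np_n+a_np_{n-1},\qquad p_0=1,\quad p_{-1}=0,\quad a_0=1 .
$$
If the $2N$-th moment of $w$ is infinite, set $a_N=1$, $b_{N-1}=0$ and use the recurrence to define $p_N$. Let $q_n$ be the solution with $q_0=0$, $q_{-1}=-1$. Then $r_n=p_nr_0-q_n$ for $0\le n<N$, and we use this formula to define $r_{-1}=1$ and $r_N$. The matrix

$$
M_N=\begin{pmatrix}p_{N-1}&a_Np_N\\ q_{N-1}&a_Nq_N\end{pmatrix}
$$

has determinant $1$. Differentiating the recurrence for $r_n$ gives
$$
r_n^2=a_{n+1}(r_{n+1}'r_n-r_{n+1}r_n')-a_n(r_n'r_{n-1}-r_nr_{n-1}') .
$$
Summing over $n<N$, we get the Christoffel–Darboux formula

$$
D_N=R_1'R_2-R_1R_2',\qquad (R_1,R_2)=(r_0,-1)M_N .
\tag{7}
$$

This Wronskian is unchanged if $M_N$ is multiplied on the right by a constant matrix of determinant $1$.

**Lemma 2.** *Let $M=\begin{pmatrix}P_1&P_2\\Q_1&Q_2\end{pmatrix}$ have determinant $1$ and entire entries that are real on $\mathbb R$. Suppose that the Wronskian of $(R_1,R_2)=(r_0,-1)M$ vanishes identically in $\mathbb C_+$. Then $w=c/|E|^2$ almost everywhere, where $E=\alpha_1P_1+\alpha_2P_2$, both constants $\alpha_i$ are nonzero, and $E$ has no zeros in $\overline{\mathbb C}_+$.*

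*Proof.* There is a nontrivial relation $\alpha_1R_1+\alpha_2R_2=0$. It reads $Er_0=Q$, with $Q=\alpha_1Q_1+\alpha_2Q_2$. Since $\det M=1$, the functions $E$ and $Q$ have no common zero. So $E$ has no zero in $\mathbb C_+$.

On the real axis, $\det M=1$ also gives $\operatorname{Im}(Q\bar E)=-\operatorname{Im}(\alpha_1\bar\alpha_2)$. Hence
$$
\pi w=-\operatorname{Im}r_0=\frac{\operatorname{Im}(\alpha_1\bar\alpha_2)}{|E|^2}.
$$
As $w>0$, the numerator is nonzero. Thus $\alpha_1\alpha_2\ne0$, and $E$ has no real zero. $\square$

### 2.3 Toda lattice equation

The function $D_N$ has a simple meaning in terms of the replica partition functions of [7,12],
$$
Z_{n,N}(z)=\frac1{N!}\int\Delta(x)^2\prod_i(z-x_i)^nw(x_i)\,dx_i .
$$
By (5), $D_N$ is the ratio of the bilinear Gram determinants of $(1,\dots,x^{N-1},(z-x)^{-1})$ and $(1,\dots,x^{N-1})$. Andréief's identity then gives
$$
D_N=Z_{-2,N+1}/Z_{0,N}.
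$$

Let $\tau_1(t)=\int(z-x)^{2N-2}e^{t/(z-x)}w\,dx$. The Hankel determinants $\tau_m=\det[\partial_t^{i+j}\tau_1]_{i,j=0}^{m-1}$ satisfy the Toda equation $\tau_m\tau_m''-\tau_m'^2=\tau_{m+1}\tau_{m-1}$, and $\tau_m(0)=Z_{2N-2m,m}$. At $m=N$, $t=0$ the equation becomes

$$
\mathbb E\Big(\sum_i\frac1{z-x_i}\Big)^2-\Big(\mathbb E\sum_i\frac1{z-x_i}\Big)^2=\frac{Z_{2,N-1}\,Z_{-2,N+1}}{Z_{0,N}^2}.
$$

So, under the hypothesis of Lemma 1, the mean field is exact precisely when $\tau_{N+1}(0)$ vanishes for all $z$. Equivalently, the mean square of the resolvent trace equals the square of its mean.

## 3. Density of states at finite $N$

We shall use the angle $\theta=2\arctan x$, for which
$$
|x-y|=\langle x\rangle\langle y\rangle\Big|\sin\frac{\theta-\theta'}2\Big| .
$$
With $u=\langle x\rangle^{\beta N}w$ and $\nu\,d\theta=\rho_N\,dx$, Eq. (2) becomes

$$
\Phi_N=-\ln u(\theta)-\beta\int\ln\Big|\sin\frac{\theta-\theta'}2\Big|\,\nu(\theta')\,d\theta' .
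\tag{8}
$$

### 3.1 The exact potentials

**Theorem 1.** *For the ensemble (1), $\Phi_N$ is almost everywhere constant if and only if $\beta=2$ and, almost everywhere,*

$$
V(x)=c+\sum_{k=1}^N\ln|x-z_k|^2
\tag{9}
$$

*for some $z_1,\dots,z_N\in\mathbb C_+$, not necessarily distinct.*

*Proof.* Suppose that $\beta=2$ and (9) holds. Write $y_k=\operatorname{Im}z_k$. The Malmquist–Takenaka functions

$$
\phi_k(x)=\frac{\sqrt{y_k/\pi}}{x-\bar z_k}\prod_{j<k}\frac{x-z_j}{x-\bar z_j},\qquad 1\le k\le N,
\tag{10}
$$

form an orthonormal basis of $\{p/\prod_k(x-\bar z_k):\deg p<N\}\subset L^2(\mathbb R)$. Hence $\rho_N=\sum|\phi_k|^2$. Each $|\phi_k|^2$ is the Poisson kernel of the point $z_k$, so

$$
\int\ln|x-y|\,|\phi_k(y)|^2dy=\ln|x-z_k| .
\tag{11}
$$

Thus $\Phi_N$ is constant.

Conversely, suppose that $\Phi_N$ is constant. Appendix A shows that $\beta=2$ and that, after a change on a null set, $w$ satisfies the hypothesis of Lemma 1. So $D_N\equiv0$. By (7) and Lemma 2, $w=c/|E|^2$ with $E=\alpha_1p_{N-1}+\alpha_2a_Np_N$. This polynomial has degree $N$, and its zeros $\bar z_k$ lie in the lower half-plane. $\square$

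### 3.2 Oscillation of the force

**Theorem 2.** *Let $\beta=2$ and $V\in C^1(\mathbb R)$. Suppose that $u=\langle x\rangle^{2N}e^{-V}$ extends to a $C^1$ function of $\theta$ on the whole circle, possibly vanishing at $\theta=\pi$. Then*

$$
\int x^j\,w\,\Phi_N'\,dx=0,\qquad 0\le j\le2N .
\tag{12}
$$

*Unless $V$ has the form (9), $\Phi_N'$ changes sign at least $2N+1$ times on $\mathbb R$. For every $N$ this number is attained.*

The hypothesis covers the Gaussian potential, all confining polynomials, and (3) with $M\ge N$.

*Proof.* The function $\nu$ is $u$ times a trigonometric polynomial. So the integral in (8) is $C^1$ on the circle, $\Phi_N'$ is continuous on $\mathbb R$, and
$$
\langle x\rangle^{2N}w\,\Phi_N'\,dx=u\,\partial_\theta\Phi_N\,d\theta
$$
is a finite measure. Let $m_j$ be the integral in (12). Lemma 1 applies and gives
$$
D_N(iy)=\sum_{j=0}^{2N}m_j(iy)^{-j-1}+o(y^{-2N-1}),\qquad y\to\infty .
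$$

On the other hand, $(z-x)^{-1}$ differs from $x^Nz^{-N}(z-x)^{-1}$ by a polynomial in $x$ of degree less than $N$. By (5),
$$
z^{2N}D_N(z)=\int\frac{x^{2N}w}{(z-x)^2}\,dx-\sum_{n<N}\Big(\int\frac{x^Np_nw}{z-x}\,dx\Big)^2 .
$$
Put $z=iy$. The bounded function $x^{2N}w$ has the same limit at $\pm\infty$, and $\int(z-x)^{-2}dx=0$. Hence the first term is $o(1/y)$. Since $|x^Np_nw|\le C/\langle x\rangle$, the second is $O(y^{-2}\ln^2y)$. Therefore all $m_j$ vanish.

We conclude as in the Sturm–Hurwitz proof of the four-vertex theorem (see [13]). If $V$ is not of the form (9), then $\Phi_N'\not\equiv0$ by Theorem 1. If it had at most $2N$ sign changes, some nonzero polynomial $p$ of degree at most $2N$ would satisfy $p\Phi_N'\ge0$. This contradicts (12).

For optimality take $u=1+\varepsilon\cos(N+1)\theta$ with $0<\varepsilon<1/N$. In the variable $\theta$, (1) is the circular unitary ensemble with weight $u$. The functions $e^{ik\theta}$, $0\le k<N$, are orthonormal for $u\,d\theta/2\pi$, so $\nu=Nu/2\pi$. Then (8) gives
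$$
\Phi_N=\frac{N}{N+1}\,u-\ln u+\text{const}.
$$
This is strictly decreasing in $u$ for $u<1+1/N$. So $\Phi_N'$ changes sign exactly at $\theta=j\pi/(N+1)$, $|j|\le N$. $\square$

## 4. Logarithmic confinement

We now take $\beta=2$ and let $N\to\infty$ with the potential fixed. We assume that

$$
V\in C^1(\mathbb R),\qquad \frac{V(x)}{\ln|x|}\to\infty\ \ (|x|\to\infty),\qquad |V'(x)|\le C\,\frac{\ln(2+|x|)}{1+|x|}.
\tag{13}
$$

**Theorem 3.** *Under (13), $\rho_N$ increases to a limit $\rho_\infty\in L^3(\mathbb R)$. The function*
$$
\Phi_\infty(x)=V(x)-2\int\ln\Big|1-\frac xy\Big|\,\rho_\infty(y)\,dy
$$
*is constant if and only if*

$$
V(x)=c+\sum_{k\ge1}\ln\Big|1-\frac x{z_k}\Big|^2,\qquad z_k\in\mathbb C_+,\quad\sum_k\frac1{|z_k|}<\infty .
\tag{14}
$$

*Otherwise $\Phi_\infty'$ changes sign infinitely often.*

For example, the Coulomb fluid is exact for the $q$-Hermite potential, which is (3) with $M=\infty$. It is not exact for any of the potentials $a\ln^2(1+bx^2)$, $a,b>0$, with which that potential is compared in [7]. Indeed, (14) requires $e^V$ to extend to an entire function.

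We use two classical facts.

* **(F1)** [14] If $w$ has all moments and $\int|V|\langle x\rangle^{-2}dx<\infty$, its moment problem is indeterminate. Then $\sum p_n(z)^2$ and $M_N(z)M_N(0)^{-1}$ converge locally uniformly in $\mathbb C$. The limit of the latter, the Nevanlinna matrix, has entries of zero exponential type.
* **(F2)** [15] Let $E$ be entire of zero exponential type, with $\int\big|\ln|E|\big|\langle x\rangle^{-2}dx<\infty$. In each half-plane, $\ln|E|$ is at most the Poisson integral of its boundary values. Equality holds in a half-plane without zeros.

*Proof of Theorem 3.* Put $\psi_n=p_n\sqrt w$. Integration by parts and orthogonality give
$$
\int V'p_np_n'\,w=\int(p_np_n')'\,w=\int p_n'^2\,w ,
$$
and hence $\int\psi_n'^2=\frac14\int V'^2\psi_n^2$. For orthonormal functions on the line, the Lieb–Thirring inequality holds in the form $\int(\sum\psi_n^2)^3\le\sum\int\psi_n'^2$ [16]. Thus $\int\rho_N^3\le\frac14\int V'^2\rho_N$, and Hölder's inequality gives
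$$
\|\rho_N\|_3\le\tfrac12\|V'\|_3<\infty .
$$
So $\rho_N$ increases to $\rho_\infty$ and converges in $L^3$. The integral defining $\Phi_\infty$ converges absolutely by Hölder's inequality.

By (13), $V=O(\ln^2|x|)$, so (F1) applies and $\rho_\infty\in C^1$. Hence $\Phi_\infty\in C^1$. Since $\mathcal H$ is bounded on $L^3$, we have $\Phi_N'\to\Phi_\infty'$ in $L^3$.

Theorem 2 applies for every $N$. Passing to the limit in (12), we see that $w\Phi_\infty'$ is orthogonal to all polynomials. Hence $\Phi_\infty'$ either vanishes identically or changes sign infinitely often.

Suppose that it vanishes. By (6), $D_N(z)\to0$ for each $z\in\mathbb C_+$. By (7) and (F1), the Nevanlinna matrix satisfies the hypothesis of Lemma 2. So $w=c/|E|^2$, where $E$ has zero exponential type and no zeros in $\overline{\mathbb C}_+$. By (F2), $\ln|E(z)|\le C\ln^2(2+|z|)$. Thus $E$ has order zero, and its Hadamard factorization is (14).

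Conversely, assume (14) and put $E(z)=\prod(1-z/\bar z_k)$. Appendix B shows that the functions $p/E$, with $p$ a polynomial, have the same closed span in $L^2(\mathbb R)$ as the functions (10) with $k\ge1$. Comparing the diagonals of the two projections gives $\rho_\infty=\sum_k|\phi_k|^2$. By (11), $\Phi_\infty$ is constant. $\square$

## 5. The orthogonal ensemble

Theorem 1 excludes $\beta\ne2$. For those indices Dyson [1] adds an entropy term and uses the free energy

$$
F[\sigma]=\int V\sigma-\frac\beta2I+\Big(1-\frac\beta2\Big)\int\sigma\ln\sigma,\qquad I=\iint\ln|x-y|\,\sigma(x)\sigma(y)\,dx\,dy .
$$

Let $\sigma$ have mass $N$, with $\langle x\rangle^2\sigma$ a smooth positive function of $\theta$ on the circle. Put $U(x)=\int\ln|x-y|\,\sigma(y)\,dy$. Then $\sigma$ is stationary for the potential
$$
V_\beta=\beta U-(1-\beta/2)\ln\sigma ,
$$
and in this potential $F[\sigma]=\beta I/2$. The ratio of the true partition function to Dyson's prediction $e^{-F}$ is

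$$
A_\beta(\sigma)=e^{\beta I/2}\,Y_\beta,\qquad Y_\beta=\int_{x_1<\dots<x_N}\Delta(x)^\beta\prod_ie^{-V_\beta(x_i)}dx_i .
$$

It is invariant under affine changes of $x$. If the theory were exact, it would not depend on $\sigma$. We normalize it at $\sigma_0=N/(\pi\langle x\rangle^2)$.

**Theorem 4.** *For $N\ge2$ and $\sigma$ as above,*

$$
\left(\frac{A_1(\sigma)}{A_1(\sigma_0)}\right)^2\le\frac{A_2(\sigma)}{A_2(\sigma_0)}\le1 .
\tag{15}
$$

*Moreover, $A_1(\sigma)=A_1(\sigma_0)$ if and only if $\sigma$ is $N$ times a Cauchy density.*

The second inequality is Szegő's. For even $N$, the first is related to Schoenberg's isoperimetric inequality for convex curves [17].

*Proof.* Put $f(\theta)=-2\int\ln|e^{i\theta}-e^{i\theta'}|\,\sigma(y)\,dy$, where $\theta'=2\arctan y$. This function has mean zero and vanishes for $\sigma_0$. Changing variables to $\theta$ gives
$$
A_2(\sigma)=c_N\,T_N(e^f)\exp\Big(-\sum_{k\ge1}k|\hat f_k|^2\Big),
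$$
where $T_N$ is the $N\times N$ Toeplitz determinant. These determinants increase with $N$ to the strong Szegő limit $\exp\sum k|\hat f_k|^2$ [8, Ch. 6]. This proves the second inequality.

For the first, it suffices to show that $Y_1^2/Y_2$ is maximal exactly for Cauchy densities. Unfold the levels by $t=\xi(x)=\int_{-\infty}^x\sigma$. On the chamber $0<t_1<\dots<t_N<N$ define
$$
\Psi(t)=\Delta(x)\prod_ie^{-U(x_i)}\sigma(x_i)^{-1/2},\qquad
\Psi_0(t)=\prod_{i<j}\Big|\sin\frac{\pi(t_j-t_i)}N\Big| .
$$
Then $Y_1=\int\Psi\,dt$ and $Y_2=\int\Psi^2dt$. For a Cauchy density, $\Psi$ is proportional to $\Psi_0$.

For $2N$ ordered points, Gunson's identity [18] states that
$$
\sum_{|S|=N}\Delta(x_S)\Delta(x_{S^c})=2^N\Delta(x_{\rm odd})\Delta(x_{\rm even}).
$$
It is the Laplace expansion of the determinant with columns $x_i^j$ and $(-1)^ix_i^j$, $0\le j<N$. Write $s\sim t$ if $s$ and $t$ interlace strictly, in either order. The identity gives

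$$
Y_1^2=2^{N-1}\iint_{s\sim t}\Psi(s)\Psi(t)\,ds\,dt .
\tag{16}
$$

Next we claim that

$$
\int_{s\sim t}\Psi_0(s)\,ds=\lambda_N\Psi_0(t)
\tag{17}
$$

for a constant $\lambda_N$. By periodicity, the domain can be taken to be $t_j<s_j<t_{j+1}$, with $t_{N+1}=t_1+N$. There $\Psi_0(s)$ is proportional to $\det[e_k(s_j)]$, where $e_k(s)=e^{2\pi iks/N}$ and $k=-\frac{N-1}2,\dots,\frac{N-1}2$. Integrate row by row. For $k\ne0$ the entries become constant multiples of $e_k(t_{j+1})-e_k(t_j)$.

* If $N$ is even, $e_k(t_{N+1})=-e_k(t_1)$. The new rows are then fixed linear combinations of the rows $e_k(t_j)$.
* If $N$ is odd, the sum of all rows is $N$ in the column $k=0$ and zero elsewhere. The remaining minor is a constant multiple of $\det[e_k(t_j)]$.

In both cases (17) follows.

Put $h=\Psi/\Psi_0$ and use $2h(s)h(t)\le h(s)^2+h(t)^2$ in (16). By (17),
$$
Y_1^2\le2^{N-1}\lambda_NY_2 ,
$$
with equality when $h$ is constant. This proves (15).

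If equality holds, then $h(s)=h(t)$ whenever $s\sim t$. Interlacing is an open condition, so $h$ is locally constant, and hence constant. Fixing $N-2$ of the variables gives
$$
\Big|\sin\frac{\pi(\xi(x)-\xi(y))}N\Big|=|x-y|\,b(x)b(y)
$$
for some positive function $b$, away from the fixed points. Therefore the increasing bijection $x\mapsto-\cot(\pi\xi(x)/N)$ of $\mathbb R$ preserves cross-ratios. It is affine, so $\sigma/N$ is a Cauchy density. Conversely, all Cauchy densities give equality, by affine invariance. $\square$

## Conclusions

The sum of Lorentzians (4) is, up to the position of the poles, the only exact solution of the mean-field equation at finite $N$ for a finite potential. Under (13), the same is true of its infinite analogue. For the other unitary ensembles covered by Theorems 2 and 3, the force oscillates at least $2N+1$ times, or infinitely often.

We have not treated hard walls. For $\beta=1$, Theorem 4 identifies the cases in which the corrected *free energy* is exact. It does not classify the potentials for which the corrected *density* is exact. That question remains open for $\beta\ne2$, as does the inequality $A_\beta(\sigma)\le A_\beta(\sigma_0)$ for the other $\beta\in(0,2)$.

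## Appendix A. Regularity and the Dyson index

Assume that $\Phi_N$ is almost everywhere constant. By (8),

$$
u(\theta)=C\exp\Big(-\beta\int\ln\Big|\sin\frac{\theta-\theta'}2\Big|\,\nu(\theta')\,d\theta'\Big)\ge C>0 .
\tag{A1}
$$

The moment condition reads $\int\langle x\rangle^{-\beta}u\,dx<\infty$, so $\beta>1$. Since $|\Delta(x)|\le\prod\langle x_i\rangle^{N-1}$, we also have

$$
\rho_N\le C\langle x\rangle^{-\beta}u,\qquad \nu\le C\,|\cos(\theta/2)|^{\beta-2}u .
\tag{A2}
$$

We first use the argument of Brezis and Merle [19]. Fix $p<\infty$ and split $\nu=\nu_1+\nu_2$ into nonnegative parts, with $\nu_2$ bounded and $0<\varepsilon=\int\nu_1<1/(p\beta)$. Jensen's inequality in (A1) gives
$$
u(\theta)^p\le C\int\Big|\sin\frac{\theta-\theta'}2\Big|^{-p\beta\varepsilon}\,\frac{\nu_1(\theta')}{\varepsilon}\,d\theta' .
$$
The right side is integrable, so $u\in L^p$ for every finite $p$. Since $\beta>1$, (A2) then shows that $\nu\in L^s$ for some $s>1$. By (A1), $u$ is bounded.

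Consequently $w$ is bounded and $\rho_N\le C\langle x\rangle^{-\beta}$. After a change on a null set, $V$ is locally absolutely continuous, and
$$
V'=\beta\mathcal H\rho_N\in L^p\qquad\text{for all }1<p<\infty .
$$
In particular $w'\in L^2$.

Now we compute $\int xV'\rho_N$ in two ways. The function $x\rho_N$ lies in $L^p$ for large $p$, so the integral converges absolutely. We have $\mathcal H(x\rho_N)=x\mathcal H\rho_N-N$, and $\mathcal H$ is antisymmetric. Hence
$$
\int x\rho_N\,\mathcal H\rho_N=-\int\rho_N\,\mathcal H(x\rho_N)=N^2-\int x\rho_N\,\mathcal H\rho_N .
$$
This gives $\int xV'\rho_N=\beta N^2/2$.

On the other hand, the joint density (1) satisfies
$$
\sum_i\partial_i(x_iP)=\Big(N+\frac{\beta N(N-1)}2-\sum_ix_iV'(x_i)\Big)P .
$$
Both $P$ and the right side are integrable. Testing against a smooth cutoff $\chi(x/R)$ and letting $R\to\infty$ shows that the right side has integral zero. Thus
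$$
N+\frac{\beta N(N-1)}2=\frac{\beta N^2}2 ,
$$
that is, $\beta=2$.

## Appendix B. Completeness of polynomials

Assume (13) and (14), with $c=0$ and $|z_k|$ nondecreasing. There are infinitely many $z_k$, since $V/\ln|x|\to\infty$. Let $E_j$ be the product of the first $j$ factors of $E$. Let $\mathcal L$ be the closure in $L^2(\mathbb R)$ of the functions $p/E$, and let $\mathcal K$ be the closed span of the $\phi_k$. We prove that $\mathcal L=\mathcal K$.

Such an equality can fail for general canonical products. Baranov [20] gives sufficient conditions on the zeros, whereas here the hypothesis is on $V'$.

**The inclusion $\mathcal L\subset\mathcal K$.** We have $\mathcal K=H^2\ominus BH^2$, where $B(z)=\overline{E(\bar z)}/E(z)$ is the Blaschke product with zeros $z_k$. The product $E$ has genus zero, hence zero exponential type. By (F2) it is outer in $\mathbb C_+$, so $p/E\in H^2$ for every polynomial $p$. On the real line $\bar B\,p/E=p/\bar E$, which is the conjugate of a function in $H^2$. Hence $p/E\perp BH^2$.

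**Location of the poles.** By (F2), $\ln|E|$ is the Poisson integral of $V/2$. Differentiating gives

$$
\sum_k\frac1{z-\bar z_k}=\frac{i}{2\pi}\int\frac{V'(t)}{z-t}\,dt,\qquad z\in\mathbb C_+ ,
\tag{B1}
$$

because the two sides have the same real part and both vanish at $i\infty$. Let $n(R)$ be the number of $z_k$ with $|z_k|\le R$. Taking imaginary parts at $z=iR$, with $R\ge2$, we get
$$
\frac{n(R)}{4R}\le\frac1{2\pi}\int\frac{tV'(t)}{t^2+R^2}\,dt\le C\,\frac{\ln R}R .
$$
Therefore

$$
n(R)\le C\ln R,\qquad \sum_{|z_k|\ge R}\frac1{|z_k|}\le C\,\frac{\ln R}{R}.
\tag{B2}
$$

The right side of (B1) belongs to $H^2$. On the real axis its imaginary part is $-\pi\sum|\phi_k|^2$. Hence $\sum_k\int|\phi_k|^4=\sum_k(2\pi y_k)^{-1}$ is finite, and $y_k\to\infty$.

**A uniform bound.** We claim that there is an integer $m\ge0$ such that

$$
|E_l(x)/E(x)|\le C\langle x\rangle^m\qquad\text{for all }l\text{ and all }x\in\mathbb R .
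\tag{B3}
$$

Put $g_k(x)=\ln|1-x/z_k|$. It suffices to show that the negative parts of the $g_k$ sum to $O(\ln R)$ on $J=\pm[R,2R]$ for large $R$. By (B2), the poles fall into three groups.

* For $|z_k|\le R/2$, we have $g_k\ge0$ and $|g_k'|\le2/R$ on $J$. The sum of these terms has oscillation $O(\ln R)$.
* For $|z_k|\ge4R$, we have $|g_k|\le4R/|z_k|$. The absolute values of these terms sum to $O(\ln R)$.
* There are $O(\ln R)$ remaining terms. Each is at most $\ln5$, and its mean over $J$ is bounded below by an absolute constant.

By (13), $V=2\sum g_k$ has oscillation $O(\ln R)$ on $J$. So the sum of the third group also has oscillation $O(\ln R)$. Its mean is at least $-C\ln R$, so it is at least $-C'\ln R$ throughout $J$. Its positive parts sum to $O(\ln R)$, and therefore so do its negative parts. This proves (B3).

**The inclusion $\mathcal K\subset\mathcal L$.** Let $S_d$ be the statement that $p/E_j\in\mathcal L$ whenever $\deg p\le j-d$. We need $S_1$.

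Let $f=p/E_j$ with $\deg p\le j-m-1$. For $l\ge j$, the function $fE_l/E$ is a polynomial divided by $E$. By (B3) it is bounded by $C/\langle x\rangle$ uniformly in $l$, and it tends to $f$ pointwise. Dominated convergence proves $S_{m+1}$.

Finally, suppose that $S_{d+1}$ holds for some $d\ge1$, and let $f=p/E_j$ with $\deg p\le j-d$. For $l>j$, the function $f_l=f/(1-x/\bar z_l)$ is a polynomial of degree at most $l-d-1$ divided by $E_l$. So $f_l\in\mathcal L$. Moreover,
$$
\|f_l-f\|_2^2=\int\frac{|xf(x)|^2}{|x-z_l|^2}\,dx\le\frac{\pi\,\|xf\|_\infty^2}{y_l}\longrightarrow0 .
$$
Thus $S_d$ holds, and $S_1$ follows by downward induction.
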